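# Compactness of the starting set and the choice of parameters in an inertial algorithm for unbounded monotone maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inertial algorithm of Chidume, Adamu and Nnakwe is studied for everywhere defined monotone maps that have a zero but need not be bounded on bounded sets. We ask for which sets $S$ the parameters can be fixed in advance, depending only on the map and on $S$, so that the iterates converge strongly from all starting points in $S$ and for all sufficiently small nonnegative inertial parameters. Let $S$ be a Borel, or more generally analytic, subset of a separable, uniformly convex and uniformly smooth Banach space. It is proved that such a choice exists for every continuous monotone map if and only if $S$ is contained in a countable union of compact sets. For set-valued maximal monotone maps on a separable infinite-dimensional Hilbert space, the corresponding condition is relative compactness. Each counterexample is one convex function that defeats all step sizes. Applications to convex minimization and Hammerstein equations are given.

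**MSC:** 47H05; 47J25; 54H05

**Keywords:** Monotone maps; Unbounded maps; Inertial algorithm; Strong convergence; σ-compact sets

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$. A map $A:E\rightrightarrows E^*$ is *monotone* if $\langle x-y,\mu-\nu\rangle\ge0$ whenever $\mu\in Ax$ and $\nu\in Ay$. It is *maximal monotone* if it also has no proper monotone extension, and *bounded* if it sends bounded sets to bounded sets. Convex minimization problems and Hammerstein equations both lead to the inclusion

$$0\in Au. \tag{1.1}$$

In Hilbert spaces, Bruck [8] solved (1.1) by an explicit regularized iteration, assuming that the iterates and the selected values of $A$ stay bounded. Global variants were studied by Nevanlinna [14]. Chidume et al. [10] treated bounded maps in uniformly convex and uniformly smooth spaces. With $J$ the normalized duality map, Chidume, Adamu and Nnakwe [9] then introduced the inertial algorithm

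$$\begin{cases}w_n=z_n+\beta_n(z_n-z_{n-1}),\\ z_{n+1}=J^{-1}(Jw_n-\lambda_n\mu_n-\lambda_n\theta_nJw_n),\quad \mu_n\in Aw_n,\ n\ge1,\end{cases} \tag{1.2}$$

and stated a convergence theorem in which $A$ is not assumed to be bounded.

**Statement 1.1** (Chidume, Adamu and Nnakwe [9, Theorem 3.2]) *Suppose that $E$ is uniformly convex and uniformly smooth, and that $A$ is maximal monotone, is everywhere defined and has a zero. If the parameters satisfy conditions (i)–(ix) of [9], then (1.2) converges strongly to a zero of $A$ from any $z_0,z_1\in E$.*

These conditions contain two constants. In [9] they are computed from a bound for $A$ on a bounded neighbourhood of a zero that contains $z_1$. In infinite dimensions such a bound need not exist (see [3]). For instance, the convex $C^1$ function

$$\psi(x)=\frac14\|x\|^4+\sum_{j=1}^\infty\frac{x(j)^{2j}}{2j},\qquad x\in\ell_2, \tag{1.3}$$

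has a gradient that is unbounded on the ball of radius $2$. The following question therefore arises.

**Question.** *For which sets $S\subset E$ can the parameters of (1.2) always be chosen, knowing $A$, so that the algorithm converges from all starting points in $S$?*

The closest results known to us do not decide this. Local boundedness yields convergence from points near a solution [7]. Normalized steps [1] depend on the orbit, and hence on the starting point. Patel and Berahas [15] construct divergent gradient iterations, but their functions are nonconvex and are built from the given steps. Early divergence also proves nothing: Grimmer and Li [11] showed that the subgradient method may grow exponentially for a long time and then converge. A negative answer requires one map that defeats every parameter sequence, however small its later steps are.

In this paper, the question is answered for continuous maps and analytic sets in separable, uniformly convex and uniformly smooth spaces. The sets in question are exactly those contained in a σ-compact set (Theorem 3.7). Here convergence is required for all $\beta_n$ between $0$ and positive bounds chosen with the other parameters. For set-valued maps on a separable infinite-dimensional Hilbert space, they are exactly the relatively compact sets (Theorem 3.9). It is also shown that, in the separable infinite-dimensional case, no prescribed positive inertia restores convergence on a ball (Theorem 3.6). Thus Statement 1.1 cannot hold with parameters that depend only on $A$ and on a bound for the starting points.

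## 2 Preliminaries

Throughout, $E$ is a uniformly convex and uniformly smooth real Banach space, and $B(x,r)$ denotes a closed ball. The map $J$ is the gradient of $\frac12\|\cdot\|^2$. It is a homogeneous bijection of $E$ onto $E^*$, and both $J$ and $J^{-1}$ are uniformly continuous on bounded sets [2]. Alber's functional

$$\phi(u,v)=\|u\|^2-2\langle u,Jv\rangle+\|v\|^2$$

satisfies

$$\phi(u,v)\ge(\|u\|-\|v\|)^2,\qquad \phi(u,v)+\phi(v,u)=2\langle u-v,Ju-Jv\rangle, \tag{2.1}$$

$$\phi(y,z)=\phi(y,w)-\phi(z,w)+2\langle z-y,Jz-Jw\rangle. \tag{2.2}$$

A set is *σ-compact* if it is a countable union of compact sets. It is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. Borel subsets of separable Banach spaces are analytic. The following known results will be used.

**Lemma 2.1** (Kamimura and Takahashi [12]) *For $R,t>0$ there is $c>0$ such that $\phi(u,v)\ge c$ whenever $\|u\|,\|v\|\le R$ and $\|u-v\|\ge t$.*

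**Lemma 2.2** (Rockafellar [17]; see also [2]) *A monotone map with domain $E$ is locally bounded, and hence bounded on a uniform neighbourhood of each compact set. If it is single-valued and continuous, it is maximal monotone.*

**Lemma 2.3** (Reich [16]; see also [2]) *Let $A$ be maximal monotone with a zero, and let $p$ be its zero of least norm. For each $\theta>0$ there is a unique $y_\theta$ with $-\theta Jy_\theta\in Ay_\theta$. Moreover, $\|y_\theta\|\le\|p\|$, and $y_\theta\to p$ as $\theta\to0$.*

Monotonicity gives $\theta\langle y_\theta-y_{\theta'},Jy_\theta-Jy_{\theta'}\rangle\le2|\theta-\theta'|\|p\|^2$. So, with $y_0=p$, the path $\theta\mapsto y_\theta$ is continuous on $[0,1]$.

**Lemma 2.4** (Browder [5]) *Let $C\subset E$ be a closed ball and let $V:C\to E^*$ be continuous and monotone. Then some $y\in C$ satisfies $\langle v-y,Vy\rangle\ge0$ for all $v\in C$.*

**Lemma 2.5** (Kechris, Saint Raymond; see [13, Section 21.F]) *An analytic subset of a Polish space $X$ is either contained in a σ-compact subset of $X$, or contains a closed subset of $X$ homeomorphic to $\mathbb N^{\mathbb N}$.*

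**Lemma 2.6** (Brézis [4]) *Let $A$ be maximal monotone on a Hilbert space $H$, with domain $H$. For each $x\in H$, the problem $-u'\in Au+\frac12u$ a.e., $u(0)=x$, has a unique Lipschitz solution $u(t)=\Sigma_tx$. Moreover, $\|\Sigma_tx-\Sigma_ty\|\le e^{-t/2}\|x-y\|$.*

## 3 Main results

Fix any nondecreasing function $\gamma:(0,1)\to(0,1)$ with $\gamma(t)\le t$.

**Definition 3.1** A *schedule* is a triple of sequences $\{\lambda_n\},\{\theta_n\},\{b_n\}$ in $(0,1)$. It *works for $A$ on $S$* if (1.2) converges strongly to the least-norm zero of $A$ for all $z_0,z_1\in S$, all $\beta_n\in[0,b_n]$ and all selections $\mu_n$. It is *admissible* if $\lambda_n$ and $\theta_n$ are nonincreasing, $\theta_n\to0$, and

$$\sum_n\lambda_n\theta_n=\infty,\qquad\lambda_n\le\gamma(\theta_n),\qquad b_n\le\gamma(\lambda_n),\qquad\theta_{n-1}-\theta_n\le\gamma(\lambda_n).$$

*Remark 1* Besides $\sum\lambda_n\theta_n=\infty$, conditions (i)–(ix) of [9] ask that $\lambda_n$ be small in terms of $\theta_n$, and that $\beta_n$ and $\theta_{n-1}/\theta_n-1$ be small in terms of $\lambda_n$ and $\theta_n$. For any values of their constants, they hold for all admissible schedules if $\gamma$ is small enough.

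The convergence theorems below produce admissible schedules. In the divergence theorems the parameters range over the much larger class

$$\lambda_n>0,\qquad\theta_n\ge0,\qquad\lambda_n\theta_n\le1,\qquad0\le\beta_n\le1. \tag{3.1}$$

### 3.1 Convergence from σ-compact sets

Let $A$ be maximal monotone with domain $E$ and least-norm zero $p$. The set $Y=\{y_\theta:0\le\theta\le1\}$ is compact. Choose $\rho\in(0,1]$ and $L\ge1$ such that

$$\|\mu\|+\|x\|\le L\quad\text{if }\mu\in Ax\text{ and }\operatorname{dist}(x,Y)\le\rho. \tag{3.2}$$

By Lemma 2.1 there is $\epsilon_0\in(0,1]$ such that $y\in Y$ and $\phi(y,z)\le\epsilon_0$ imply $\|z-y\|\le\rho/2$. Put

$$\mathcal N_\sigma=\{(z',z):\|z'\|\le\|p\|+2,\ \phi(y_\sigma,z)\le\epsilon_0\}.$$

The next lemma brings a compact set close to $Y$ in finitely many steps, while points that are already close stay close.

**Lemma 3.2** *Let $\sigma\in(0,1)$, $\epsilon\in(0,\epsilon_0)$ and $0<\lambda_0\le\gamma(\sigma/2)$. Let $\mathcal C\subset E\times E$ be compact. If $\mathcal C\ne\emptyset$, assume that $A$ is single-valued and continuous. Then there are $N$ and positive numbers*

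$$\lambda_0\ge\lambda_1\ge\dots\ge\lambda_N,\qquad\sigma=\theta_0\ge\dots\ge\theta_N=\sigma/2,\qquad b_1,\dots,b_N,$$

*with $\theta_{n-1}-\theta_n\le b_n\le\gamma(\lambda_n)$ and $\sum_{n=1}^N\lambda_n\theta_n\ge1$, that have the following property. For every orbit of (1.2) with $(z_0,z_1)\in\mathcal C\cup\mathcal N_\sigma$ and $\beta_n\in[0,b_n]$, the numbers $a_n=\phi(y_{\theta_{n-1}},z_n)$ satisfy*

$$a_n\le\max\{a_1,\epsilon\}\quad(1\le n\le N+1),\qquad a_N,\ a_{N+1}\le\epsilon.$$

*Proof* We construct infinite sequences and then truncate them.

*Step 1: the parameters.* Let $r\ge\epsilon_0$ bound $a_1$, and let $R\ge\|p\|+\sqrt r+2$ bound $\|z_0\|$, on $\mathcal C\cup\mathcal N_\sigma$. By (2.1), $a_n\le r$ implies $\|z_n\|\le R$. Put $\eta=\rho\sigma\epsilon/(160LR)$, and choose $\tau>0$ such that

$$\|J^{-1}(Jw-\zeta)-w\|\le\eta\quad\text{if }\|w\|\le3R,\ \|\zeta\|\le\tau.$$

By uniform continuity there is a nondecreasing function $b$, with $0<b(\lambda)\le\gamma(\lambda)$, such that

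$$\|w-z\|\le\frac\rho2,\qquad\|Jw-Jz\|\le\lambda,\qquad\phi(y_\theta,w)\le\phi(y_{\theta'},z)+\frac{\lambda\sigma\epsilon}{16} \tag{3.3}$$

whenever $\|z\|\le R$, $\|w-z\|\le2Rb(\lambda)$, $\theta,\theta'\in[0,1]$ and $|\theta-\theta'|\le b(\lambda)$.

Suppose that the parameters of index less than $n$ are defined, and that $a_j\le\max\{a_1,\epsilon\}$ for $j\le n$ on every orbit. Call the points $z_n+\beta(z_n-z_{n-1})$, $0\le\beta\le b(\lambda_{n-1})$, the *trial points* at step $n$. Let $M_n$ be the larger of $L$ and the supremum of $\|\mu\|+\|w\|$ over the trial points $w$ of all orbits and all $\mu\in Aw$.

If $a_n\le\epsilon_0$, the trial points of that orbit lie within $\rho$ of $Y$, so they contribute at most $L$. This covers the orbits from $\mathcal N_\sigma$. The trial points of the orbits from $\mathcal C$ form a compact set. Hence $M_n<\infty$. Define

$$\lambda_n=\min\{\lambda_{n-1},\tau/M_n\},\qquad b_n=b(\lambda_n),\qquad\theta_n=\max\{\sigma/2,\theta_{n-1}-b_n\}.$$

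*Step 2: one iteration.* Write $y=y_{\theta_n}$, $\xi_n=\mu_n+\theta_nJw_n$ and $h_n=\langle w_n-y,\xi_n\rangle$. Monotonicity and (2.1) give $h_n\ge\frac12\theta_n\phi(y,w_n)$.

Next we use the quasi-boundedness argument of [6]. If $\|v\|\le\rho$ and $\zeta\in(A+\theta_nJ)(y+v)$, then $\|\zeta\|\le L$ and $\langle w_n-y-v,\xi_n-\zeta\rangle\ge0$. Taking the supremum over $v$, we get

$$\rho\|\xi_n\|\le h_n+5LR. \tag{3.4}$$

Since $\lambda_n\|\xi_n\|\le\tau$, we have $\|z_{n+1}-w_n\|\le\eta$. By (2.2) and (3.4),

$$a_{n+1}\le\phi(y,w_n)-2\lambda_nh_n+2\lambda_n\eta\|\xi_n\|\le\phi(y,w_n)-\lambda_nh_n+\frac{\lambda_n\sigma\epsilon}{16}.$$

With $t_n=\lambda_n\theta_n/2$, (3.3) now yields

$$a_{n+1}\le a_n-\lambda_nh_n+\lambda_n,\qquad a_{n+1}\le(1-t_n)a_n+t_n\frac\epsilon2. \tag{3.5}$$

Thus $a_{n+1}\le\max\{a_1,\epsilon\}$, and the construction continues.

*Step 3: $\sum\lambda_n=\infty$.* Suppose not. It suffices to prove that $\{M_n\}$ is bounded, since then $\inf\lambda_n>0$, a contradiction. Only the orbits from $\mathcal C$ need to be considered. They are parametrized by the compact space $X=\mathcal C\times\prod_n[0,b_n]$, and each $z_n$ is continuous on $X$.

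Fix one orbit. By (3.5), $\sum\lambda_nh_n<\infty$, so $\sum\lambda_n\|\xi_n\|<\infty$ by (3.4). Since

$$\|Jz_{n+1}-Jz_n\|\le\lambda_n(\|\xi_n\|+1), \tag{3.6}$$

the sequence $Jz_n$ has a limit $\zeta$. Choose $s,L_1>0$ such that $\|Aw\|+\|w\|\le L_1$ when $\|Jw-\zeta\|\le s$. Then choose $k$ with

$$\|Jz_k-\zeta\|<s/2,\qquad(L_1+2)\sum_{n\ge k-1}\lambda_n\le s/2.$$

The first inequality holds for all orbits in a neighbourhood of the fixed one. For these orbits, induction on $n\ge k$ using (3.3) and (3.6) shows that

$$\|Jz_n-\zeta\|\le\frac s2+(L_1+1)\sum_{i=k}^{n-1}\lambda_i,$$

and that every trial point $w$ at step $n$ satisfies $\|Jw-\zeta\|\le s$. So these orbits contribute at most $L_1$ to $M_n$ for $n\ge k$. Finitely many such neighbourhoods cover $X$. Hence $\{M_n\}$ is bounded.

*Step 4: truncation.* Since $\sum t_n=\infty$, (3.5) gives an index beyond which $a_n\le\epsilon$ on all orbits. From that index on, $M_n=L$. Therefore $\lambda_n$ and $b_n$ are eventually constant, and $\theta_n$ eventually equals $\sigma/2$. Every sufficiently large $N$ has the required properties. □

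**Theorem 3.3** *Let $A:E\to E^*$ be continuous and monotone with a zero, and let $\mathcal S\subset E\times E$ be σ-compact. Then there are an admissible schedule and an open set $\mathcal U\supset\mathcal S$ such that (1.2) converges strongly to the least-norm zero of $A$ whenever $(z_0,z_1)\in\mathcal U$ and $\beta_n\in[0,b_n]$.*

*Proof* Write $\mathcal S=\bigcup_k\mathcal S_k$ with $\mathcal S_k$ compact. We concatenate blocks given by Lemma 3.2. For block $k$, take $\sigma=2^{-k}$, $\epsilon=\epsilon_0/(k+1)$, and $\lambda_0\le\gamma(\sigma/2)$ not exceeding any earlier step. Take for $\mathcal C$ the set of all pairs with which an orbit from $\mathcal S_k$ can enter block $k$. This set is compact because $A$ is continuous. The resulting schedule is admissible.

An orbit that enters block $k$ in $\mathcal N_{2^{-k}}$ leaves it in $\mathcal N_{2^{-k-1}}$. In each block $j>k$ it satisfies $\phi(y_{\theta_{n-1}},z_n)\le\epsilon_0/j$. By Lemmas 2.1 and 2.3, it converges to $p$.

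Every orbit from $\mathcal S_k$ leaves block $k$ in the interior of $\mathcal N_{2^{-k-1}}$. The finitely many inertial parameters used so far range over a compact set. So the same holds for every orbit from some open neighbourhood of $\mathcal S_k$. Let $\mathcal U$ be the union of these neighbourhoods. □

### 3.2 Divergence from larger sets

In this subsection $E$ is separable and infinite-dimensional. Fix finite-dimensional subspaces $E_1\subset E_2\subset\cdots$ with dense union, and put

$$q_m(x)=\operatorname{dist}(x,E_m)^2+\frac{\|x\|^2}m,\qquad|x|_m=q_m(x)^{1/2}.$$

Each $|\cdot|_m$ is a norm, $|x|_m\le\sqrt2\|x\|$, and $|x|_m$ decreases to $0$ as $m\to\infty$. Define the *level* $\ell(x)$ as the number of indices $m$ with $|x|_m>1$. Then $\|x\|^2\le\ell(x)+1$. Since $\sqrt2/2<1$, the triangle inequality gives

$$|u|_m>2\ \Longrightarrow\ \ell\text{ is bounded and }\ell\ge m\text{ on }B(u,1/2). \tag{3.7}$$

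Let $\varphi_m(t)>0$ be the smaller of $1$ and

$$\inf\{\phi(u,v):\|u\|,\|v\|\le m+1,\ \|u-v\|\ge t\}.$$

Let $\omega_m(t)$ be half the supremum of the numbers $s\in(0,\min\{t,1\}]$ for which

$$\|u\|\le5m^2,\ \|u-v\|\le s\ \Longrightarrow\ \|Ju-Jv\|<\frac{\varphi_m(t)}{4(m+1)}. \tag{3.8}$$

Then $0<\omega_m(t)\le\min\{t,1\}$ for $t>0$. Also, $\omega_m(t)$ is nondecreasing in $t$ and nonincreasing in $m$.

Given a nondecreasing sequence $g_m\ge m$, define

$$f(x)=\sum_{m=1}^\infty c_ms_m(x)^2,\qquad s_m=\max\{q_m-1,0\},\quad c_m=(m+1)^3g_{m+1}. \tag{3.9}$$

The functions $\omega_m$ do not depend on $\{g_m\}$. So the expansion in the next lemma can be made as strong as we wish.

**Lemma 3.4** *The function $f$ is convex, is of class $C^1$ and is minimized at $0$. Let $\lambda>0$, $\theta\ge0$ and $\lambda\theta\le1$. Put*

$$Tx=J^{-1}\bigl((1-\lambda\theta)Jx-\lambda\nabla f(x)\bigr),\qquad\Omega=\{x:\ell(x)\ge\max\{2,1/\lambda\}\}.$$

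(a) *$T$ is uniformly continuous on every set on which $\ell$ is bounded.*

(b) *If $x\in\Omega$, then $\|Tx\|\ge(\lambda g_{\ell(x)}-1)/\sqrt2$.*

(c) *If $x,y\in\Omega$ are distinct and $m=\max\{\ell(x),\ell(y)\}$, then $\|Tx-Ty\|\ge\lambda g_m\omega_m(\|x-y\|)$. In a Hilbert space, also $\|Tx-Ty\|\ge\|x-y\|$.*

(d) *If $0<t\le1$, $B(x,t)\subset\Omega$ and $m=\ell(x)$, then $T(B(x,t))\supset B(Tx,\lambda g_m\omega_m(t))$.*

*Proof* The quotient $E/E_m$ is uniformly smooth. Hence the convex function $q_m$ has a gradient that is uniformly continuous on bounded sets, and $\|\nabla q_m(x)\|\le4\|x\|$. The sum (3.9) is locally finite, and only its first $\ell(x)$ terms contribute to $\nabla f(x)$. This proves the first assertion and (a).

Put $\kappa(x)=\sum_i2c_is_i(x)/i$. If $m=\ell(x)\ge2$, then $\|x\|^2>1/2$ and

$$s_{m-1}(x)\ge q_{m-1}(x)-q_m(x)\ge\frac1{2m(m-1)}.$$

It follows that

$$\kappa(x)\ge g_m,\qquad\|\nabla f(x)\|\le4m\kappa(x)\|x\|. \tag{3.10}$$

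Convexity of $\operatorname{dist}(\cdot,E_i)^2$ gives $\langle x-y,\nabla q_i(x)\rangle\ge q_i(x)-q_i(y)+\phi(y,x)/i$. Multiply this by $2c_is_i(x)$, add the inequality with $x$ and $y$ interchanged, and sum over $i$. As $(s_i(x)-s_i(y))(q_i(x)-q_i(y))\ge0$, we obtain

$$\langle x-y,\nabla f(x)-\nabla f(y)\rangle\ge\kappa(x)\phi(y,x)+\kappa(y)\phi(x,y). \tag{3.11}$$

Write $U=\lambda\nabla f-(1-\lambda\theta)J$, so that $JT=-U$. Taking $y=0$ in (3.11) gives $\|Ux\|\ge(\lambda\kappa(x)-1)\|x\|$, and (b) follows. On $\Omega$ we have $\lambda\kappa\ge1$. So (2.1) and (3.11) imply

$$\langle x-y,Ux-Uy\rangle\ge\frac\lambda2\bigl(\kappa(x)\phi(y,x)+\kappa(y)\phi(x,y)\bigr),\qquad x,y\in\Omega. \tag{3.12}$$

This proves the Hilbert space assertion in (c).

Now let $x,y\in\Omega$, $m=\ell(x)$, $\|y\|\le m+1$ and $\|x-y\|\ge t>0$. Put $\Lambda=\lambda\kappa(x)\ge\lambda g_m$. We claim that

$$\|z-Tx\|\le\Lambda\omega_m(t)\ \Longrightarrow\ \langle y-x,Uy+Jz\rangle>0. \tag{3.13}$$

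By (3.10), $\|Tx\|\le(4m\Lambda+1)\sqrt{m+1}\le5m^2\Lambda$. Applying (3.8) to $Tx/\Lambda$ and $z/\Lambda$ gives

$$\|Jz+Ux\|<\frac{\Lambda\varphi_m(t)}{4(m+1)}.$$

On the other hand, $\langle y-x,Uy-Ux\rangle\ge\Lambda\varphi_m(t)/2$ by (3.12), and $\|y-x\|\le2(m+1)$. This proves (3.13).

For (c), we may assume $\ell(x)\ge\ell(y)$. Take $t=\|x-y\|$ and $z=Ty$. Then $Uy+Jz=0$, so the hypothesis of (3.13) must fail.

For (d), let $z\in B(Tx,\lambda g_m\omega_m(t))$. Apply Lemma 2.4 to $v\mapsto Uv+Jz$ on $B(x,t)$, which is monotone by (3.12). By (3.13), the resulting point $y$ is not on the boundary. Hence $Uy+Jz=0$, that is, $Ty=z$. □

*Remark 2* If $\{z_n\}$ is an orbit of (1.2) for $A$ and $c>0$, then $\{z_n/c\}$ is an orbit for $c^{-1}A(c\,\cdot)$ with the same parameters. We may therefore dilate $S$ when constructing counterexamples.

**Theorem 3.5** *Let $E$ be separable, and let $S\subset E$ be analytic and not contained in any σ-compact set. There is a convex $C^1$ function $f$ with a minimizer that has the following property. For all parameters (3.1) with $\beta_n\equiv0$, there is $x\in S$ such that (1.2), with $A=\nabla f$ and $z_0=z_1=x$, satisfies $\|z_n\|\to\infty$. If $E$ is a Hilbert space, this holds for all parameters (3.1).*

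*Proof* *Step 1: the function.* By Lemma 2.5, $S$ contains a closed set $P$ homeomorphic to $\mathbb N^{\mathbb N}$. Compact subsets of $P$ have empty interior in $P$. Since $P$ is complete, no nonempty relatively open subset of $P$ is totally bounded. After a dilation, $P$ contains a bounded sequence with mutual distances at least $6$. Let $D$ be a countable dense subset of $P$ containing this sequence.

For $\pi=(x,r)$ with $x\in D$ and rational $r>0$, put $Q(\pi)=P\cap B(x,r)$. Choose $\chi(\pi)>0$ and points

$$u_1(\pi),u_2(\pi),\ldots\in D\cap B(x,r/2)$$

with mutual distances at least $\chi(\pi)$. Enumerate the pairs as $\pi_1,\pi_2,\dots$. We may arrange that $\chi(\pi_1)=6$.

The set $\{u:|u|_m\le2\}$ is bounded and lies within distance $2$ of $E_m$. It is therefore covered by finitely many balls of radius $5/2$. So there are nondecreasing integers $\nu_m$ such that, among any $\nu_m$ points with mutual distances greater than $5$, some point $u$ has $|u|_m>2$. Put

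$$\chi_m=\min\{\chi(u_s(\pi_i),1/k):i,k\le m,\ s\le\nu_m\},\qquad\delta_m=\omega_m^{\circ m}(\chi_m),$$

where $\circ m$ denotes the $m$-fold composition. The sequence $\{\delta_m\}$ is positive and nonincreasing. Choose $\{g_m\}$ nondecreasing with

$$g_m\omega_m(\delta_m)\ge m, \tag{3.14}$$

and let $f$ be given by (3.9).

*Step 2: the inertial term.* Now fix the parameters. Let $T_n,\Omega_n$ be as in Lemma 3.4 for $\lambda_n,\theta_n$, and regard $z_n,w_n$ as functions of $x$. If $w_j(x),w_j(y)\in\Omega_j$ for $1\le j\le n$, then

$$\|w_{j+1}(x)-w_{j+1}(y)\|\ge\|T_jw_j(x)-T_jw_j(y)\|,\qquad1\le j\le n. \tag{3.15}$$

This is trivial if all $\beta_j$ vanish. In a Hilbert space, put $d_j=\|z_j(x)-z_j(y)\|$, so that $d_1=d_0$. Whenever $d_j\ge d_{j-1}$, we have

$$\|w_j(x)-w_j(y)\|\ge(1+\beta_j)d_j-\beta_jd_{j-1}\ge d_j.$$

For $j\le n$, Lemma 3.4(c) then gives $d_{j+1}\ge d_j$. Hence (3.15) follows by induction.

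*Step 3: nested sets.* For each $n\ge0$ we find a pair $\pi$ such that:

(A$_n$) for $1\le j\le n$, the level is bounded on $w_j(Q(\pi))$ and is at least $\max\{2,j/\lambda_j\}$ there;

(B$_n$) the points $w_{n+1}(u_s(\pi))$, $s\ge1$, have mutual distances greater than $5$.

For $n=0$ take $\pi_1$. Suppose that $\pi=\pi_i$, of radius $r$, satisfies (A$_n$) and (B$_n$). Let the integer $M\ge1$ bound the levels in (A$_n$). By Lemma 3.4(a), $w_{n+1}$ is uniformly continuous on $Q(\pi)$. Choose an integer $k\ge2/r$ such that points of $Q(\pi)$ at distance at most $1/k$ have images under $w_{n+1}$ at distance at most $1/2$. Then choose an integer

$$m\ge\max\{2,M,n,i,k,(n+6)/\lambda_{n+1}\}.$$

By (B$_n$), there is $s\le\nu_m$ with $|w_{n+1}(u_s(\pi))|_m>2$. Put $\pi'=(u_s(\pi),1/k)$. Then $Q(\pi')\subset Q(\pi)$. By (3.7), the level is bounded and at least $m$ on $w_{n+1}(Q(\pi'))$. So $\pi'$ satisfies (A$_{n+1}$).

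Let $x,y$ be distinct points of the sequence attached to $\pi'$. Then $\|x-y\|\ge\chi_m$. By (3.15) and Lemma 3.4(c),

$$\|w_{n+1}(x)-w_{n+1}(y)\|\ge\omega_M^{\circ n}(\chi_m)\ge\delta_m.$$

Let $m'\ge m$ be the larger of the levels of these two images. One more application of (3.15) and Lemma 3.4(c), together with (3.14), gives

$$\|w_{n+2}(x)-w_{n+2}(y)\|\ge\lambda_{n+1}g_{m'}\omega_{m'}(\delta_{m'})\ge\lambda_{n+1}m>5.$$

This is (B$_{n+1}$).

The sets $Q(\pi)$ so obtained are nonempty, closed and nested, and their diameters tend to $0$. They have a common point $x\in P$. For this point, Lemma 3.4(b) gives $\|z_{n+1}\|\ge(n-1)/\sqrt2$ for all $n$. □

When $S$ has an interior point, arbitrary positive inertia can be handled without any Hilbert space assumption.

**Theorem 3.6** *Let $E$ be separable and infinite-dimensional, and let $S\subset E$ have nonempty interior. There is a convex $C^1$ function $f$ with a minimizer such that, for all parameters (3.1) with every $\beta_n>0$, some $z_0,z_1\in S$ give $\|z_n\|\to\infty$ in (1.2) with $A=\nabla f$.*

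*Proof* After a dilation, $S\supset B(x_*,6)$ for some $x_*$. Define $f$ by (3.9) with $g_m\omega_m(1/m)\ge m$. The pair $(z_n,w_n)$ evolves under the map

$$\Psi_n(z,w)=\bigl(T_nw,\ (1+\beta_{n+1})T_nw-\beta_{n+1}z\bigr).$$

Call a set a *tube* if it has the form

$$\{(z,w):\|w-\bar w\|\le4,\ \|z-\bar z-c(w-\bar w)\|\le r\},\qquad0\le c\le1,\ r>0.$$

Let $\mathcal T_1$ be the tube with $\bar z=\bar w=x_*$, $c=1$ and $r=\beta_1$. Every $(z_1,w_1)\in\mathcal T_1$ arises from a pair $z_0,z_1\in B(x_*,6)$.

Suppose that a tube $\mathcal T_n$ is given. Take any positive $t\le\min\{r/2,1/2\}$, and then an integer $m\ge\max\{2,1/t,(n+5)/\lambda_n\}$. By Riesz's lemma there is $e$ with $\|e\|=3$ and $\operatorname{dist}(e,E_m)>2$. At least one of the points $w'=\bar w\pm e$ satisfies $|w'|_m>2$. Put

$$z'=\bar z+c(w'-\bar w),\qquad\mathcal B_n=B(z',t)\times B(w',t)\subset\mathcal T_n.$$

By (3.7), the level is bounded and at least $m$ on $B(w',t)$. With $m'=\ell(w')$ we have $\lambda_ng_{m'}\omega_{m'}(t)\ge\lambda_nm'\ge5$. So Lemma 3.4(d) gives $T_n(B(w',t))\supset B(T_nw',5)$.

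Write $\beta=\beta_{n+1}$, and let $\mathcal T_{n+1}$ be the tube with

$$(\bar z^+,\bar w^+)=\Psi_n(z',w'),\qquad c^+=\frac1{1+\beta},\qquad r^+=\frac{\beta t}{1+\beta}.$$

If $(z^+,w^+)\in\mathcal T_{n+1}$, then $\|z^+-T_nw'\|\le5$, so $z^+=T_nw$ for some $w\in B(w',t)$. The point $z=((1+\beta)z^+-w^+)/\beta$ satisfies

$$\|z-z'\|=\frac{1+\beta}\beta\,\|z^+-\bar z^+-c^+(w^+-\bar w^+)\|\le t.$$

Hence $\mathcal T_{n+1}\subset\Psi_n(\mathcal B_n)$.

Let $F_n$ consist of the pairs $(z_1,w_1)$ whose orbit satisfies $(z_j,w_j)\in\mathcal B_j$ for $j\le n$. These sets are nonempty, closed and nested. By Lemma 3.4(c), each $\Psi_j|_{\mathcal B_j}$ is injective with a uniformly continuous inverse. So $F_n$ is the image of $\mathcal B_n$ under a uniformly continuous map that is fixed before $t$ is chosen at stage $n$. Taking $t$ small, we can ensure that $\operatorname{diam}F_n\le1/n$.

The sets $F_n$ therefore have a common point. By Lemma 3.4(b), its orbit satisfies $\|z_{n+1}\|\ge(n+4)/\sqrt2$. □

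### 3.3 The characterizations

**Theorem 3.7** *Let $E$ be a separable, uniformly convex and uniformly smooth real Banach space, and let $S\subset E$ be analytic. The following are equivalent.*

(i) *$S$ is contained in a σ-compact subset of $E$.*

(ii) *For every continuous monotone $A:E\to E^*$ with a zero, some admissible schedule works for $A$ on $S$.*

(iii) *For every convex $C^1$ function $f$ with a minimizer, there are parameters (3.1) with $\beta_n\equiv0$ such that each orbit of (1.2) with $A=\nabla f$ and $z_0=z_1\in S$ is bounded.*

*If $E$ is a Hilbert space, the restriction $\beta_n\equiv0$ may be omitted from (iii).*

*Proof* If $S$ lies in a σ-compact set $S'$, Theorem 3.3 applied to $S'\times S'$ gives (ii). Clearly (ii) implies (iii). If (i) fails, then $E$ is infinite-dimensional, and Theorem 3.5 shows that (iii) fails. □

For set-valued maps the answer is different. We first record a divergence criterion in $\ell_2$. Given parameters (3.1), call integers $1\le j_1<j_2<\cdots$ *fast* if $\lambda_{n+1}\lambda_n^24^{j_n}\ge3$ for all $n$.

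**Lemma 3.8** *Consider an orbit of (1.2) in $\ell_2$ with parameters (3.1), and let $\{j_k\}$ be fast. Suppose that, for $n\ge n_0$ and all $j$,*

$$\mu_n(j)=d_{n,j}w_n(j),\qquad d_{n,j}\ge\|w_n\|^2+w_n(j)^{2j-2}.$$

*If the conditions*

$$w_n(j)z_n(j)\ge z_n(j)^2\ \ (j\ge1),\qquad\lambda_n\|z_n\|^2\ge3,\qquad|z_n(j_k)|\ge2^{n+1-k}\ \ (k\ge n) \tag{3.16}$$

*hold for $n=n_0$, then $\|z_{n+1}\|\ge2\|z_n\|>0$ for all $n\ge n_0$.*

*Proof* Assume (3.16) for some $n\ge n_0$. Then $|w_n(j)|\ge|z_n(j)|$ for all $j$, and

$$z_{n+1}(j)=(1-\lambda_n\theta_n-\lambda_nd_{n,j})w_n(j).$$

The factor in parentheses is at most $-2-\lambda_nw_n(j)^{2j-2}$. Thus every coordinate at least doubles in modulus, and $z_{n+1}(j)z_n(j)\le0$. This gives the first and third conditions for $n+1$. Since $|w_n(j_n)|\ge2$, we also have $|z_{n+1}(j_n)|\ge\lambda_n2^{j_n}$, which gives the second. □

**Theorem 3.9** *Let $H$ be a separable infinite-dimensional real Hilbert space and let $S\subset H$.*

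(a) *If $S$ is relatively compact, then for every maximal monotone $A$ with domain $H$ and a zero, some admissible schedule works for $A$ on $S$.*

(b) *Otherwise, there is a continuous convex function $\Phi$ with a minimizer such that, for all parameters (3.1), some $z_0=z_1\in S$ and some selections $\mu_n\in\partial\Phi(w_n)$ give $\|z_n\|\to\infty$.*

*Proof* (a) We first follow the flow of Lemma 2.6. Choose $t_*>0$ such that $\|\Sigma_{t_*}x-y_{1/2}\|\le\sqrt{\epsilon_0}/2$ on $\overline S$. The set

$$\Gamma=\{\Sigma_tx:0\le t\le t_*,\ x\in\overline S\}$$

is compact. So there are $s\in(0,\sqrt{\epsilon_0}/2]$ and $L_1$ such that $A+\frac12I$ is bounded by $L_1$ within distance $2s$ of $\Gamma$.

Use $N$ steps with $\lambda_n=\lambda=t_*/N$ and $\theta_n=1/2$. Take $0<b_n\le\gamma(\lambda)$ with $b_n(\operatorname{diam}\Gamma+2s)\le\lambda^2$. Here $N$ is so large that

$$\lambda\le\gamma(1/2),\qquad\lambda^2\le s,\qquad\lambda L_1+\lambda^2\le1,\qquad(2+2L_1^2)t_*\lambda\le s^2.$$

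Let $z_0,z_1\in S$ and put $r_n=\|z_n-\Sigma_{(n-1)\lambda}z_1\|$, so that $r_1=0$. Suppose that $n\le N$ and $r_j\le s$ for $j\le n$. Then $\|w_n-z_n\|\le\lambda^2$, and $\xi=\mu_n+\frac12w_n$ has norm at most $L_1$. For $u(t)=\Sigma_{(n-1)\lambda+t}z_1$, monotonicity gives

$$\frac d{dt}\|w_n-t\xi-u(t)\|^2\le2t\langle\xi,\xi+u'(t)\rangle\le4L_1^2t\quad\text{a.e. on }[0,\lambda].$$

Hence

$$r_{n+1}^2\le(r_n+\lambda^2)^2+2L_1^2\lambda^2\le r_n^2+(2+2L_1^2)\lambda^2.$$

By induction, $r_n\le s$ for all $n\le N+1$. Thus $\|z_{N+1}-y_{1/2}\|^2\le\epsilon_0$ and $\|z_{N+1}-z_N\|\le1$, so $(z_N,z_{N+1})\in\mathcal N_{1/2}$.

Now continue with blocks as in the proof of Theorem 3.3, always taking $\mathcal C=\emptyset$. In that case Lemma 3.2 does not require continuity of $A$.

(b) Choose a countable set $S_0\subset S$ that is not relatively compact. Apply the Gram–Schmidt process to a dense sequence containing $S_0$. This identifies $H$ with $\ell_2$ in such a way that every point of $S_0$ has finite support. Take $E_m=\operatorname{span}\{e_1,\dots,e_m\}$.

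We have $\inf_m\sup_{x\in S_0}|x|_m>0$, since otherwise $S_0$ would be totally bounded. After a dilation, there are points $x_m\in S_0$ with $\ell(x_m)\ge m$. Choose $i(m)$ with $x_m\in E_{i(m)}$. Define $f$ by (3.9) with $g_m\ge m2^{i(m)}$, and put

$$\Phi=f+\psi+\sum_{i\ge1}2^{-i}\operatorname{dist}(\cdot,E_i),$$

with $\psi$ as in (1.3). Take $0$ as the subgradient of $\operatorname{dist}(\cdot,E_i)$ at points of $E_i$. This gives an element of $\partial\Phi(x)$, which we call *standard*, whose coordinates are $d_j(x)x(j)$ with

$$d_j(x)\ge2\kappa(x)+\|x\|^2+x(j)^{2j-2}.$$

At $x_m$ we may add to it any vector orthogonal to $E_{i(m)}$ of norm at most $2^{-i(m)}$.

Fix the parameters and take $m$ large. Start at $z_0=z_1=x_m$, and choose a fast sequence with $j_1>i(m)$. At the first step, add $2^{-i(m)}\sum_k2^{-k}e_{j_k}$ to the standard subgradient. At all later steps use the standard one. By (3.10), once $\lambda_1g_m\ge2$,

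$$z_2(j)z_1(j)\le0,\qquad\|z_2\|\ge\lambda_1g_m,\qquad|z_2(j_k)|=\lambda_12^{-i(m)-k}.$$

The second step therefore multiplies each coordinate of $w_2$ by a number at most $1-\lambda_2\lambda_1^2g_m^2$. Since $g_m\ge m2^{i(m)}$, conditions (3.16) hold for $n=3$ when $m$ is large. Lemma 3.8 completes the proof. □

*Remark 3* An unbounded countable set is σ-compact but not relatively compact. So Theorem 3.9(b) shows that Theorem 3.3 does not extend to all set-valued maximal monotone maps with domain $E$.

## 4 Applications

### 4.1 Application to convex minimization

**Theorem 4.1** *Let $E$ be separable.*

(a) *Let $f:E\to\mathbb R$ be a convex $C^1$ function with a minimizer, and let $\mathbb P$ be a Borel probability measure on $E\times E$. There are an admissible schedule and an open dense set $\mathcal U$ with $\mathbb P(\mathcal U)=1$ such that (1.2), with $A=\nabla f$, converges strongly to the least-norm minimizer whenever $(z_0,z_1)\in\mathcal U$ and $\beta_n\in[0,b_n]$.*

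(b) *One can take $\mathcal U=E\times E$ for every such $f$ if and only if $\dim E<\infty$.*

*Proof* The measure $\mathbb P$ is tight, so it is concentrated on a σ-compact set. Add a countable dense set and apply Theorem 3.3 to obtain (a). By Baire's theorem, $E$ is σ-compact exactly when it is finite-dimensional. So (b) follows from Theorem 3.7. □

### 4.2 Application to Hammerstein equations

**Theorem 4.2** *Let $F:E\to E^*$ and $K:E^*\to E$ be continuous and monotone, not necessarily bounded, and suppose that $u+KFu=0$ has a solution. Give $X=E\times E^*$ the norm $(\|u\|^2+\|v\|^2)^{1/2}$, and put $A[u,v]=[Fu-v,Kv+u]$. For every σ-compact set $S\subset X$, some admissible schedule works for $A$ on $S$. The limit is $[u^*,Fu^*]$, where $u^*$ minimizes $\|u\|^2+\|Fu\|^2$ among the solutions.*

*Proof* This is the product space reduction used in [9]. The space $X$ is uniformly convex and uniformly smooth. The map $A$ is continuous, and it is monotone because the cross terms cancel. Its zeros are the pairs $[u,Fu]$ with $u+KFu=0$. Apply Theorem 3.3. □

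## 5 Illustration

For $S=E=\ell_2$ the obstruction can be written down explicitly.

**Example 1** Let $A=\nabla\psi$, with $\psi$ as in (1.3). Then

$$(Ax)(j)=\bigl(\|x\|^2+x(j)^{2j-2}\bigr)x(j),$$

and $0$ is the only zero of $A$. Take any parameters (3.1) and a fast sequence $\{j_k\}$, and start at

$$z_0=z_1=t\sum_{k\ge1}2^{-k}e_{j_k},\qquad t\ge\max\{4,\sqrt{12/\lambda_1}\}.$$

Conditions (3.16) hold for $n=1$, so $\|z_n\|\ge2^{n-1}\|z_1\|$. Coordinate $j_n$ has modulus at least $2$ at step $n$. It then produces a gradient large enough to offset the next step size, however small that is.

The case $\theta_n=\beta_n=0$ shows that no sequence of positive steps makes gradient descent on $\psi$ converge from every point. Nevertheless, by Theorem 4.1, a suitable admissible schedule makes (1.2) converge to $0$ from an open dense set of starting pairs.

## 6 Conclusions

For unbounded monotone maps, whether the parameters of (1.2) can be fixed in advance depends on compactness properties of the starting set. For continuous maps and analytic sets in separable, uniformly convex and uniformly smooth spaces, the exact condition is containment in a σ-compact set. For everywhere defined set-valued maps on a separable infinite-dimensional Hilbert space, it is relative compactness.

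The schedules constructed here depend on the map and on the set, and no rate of convergence is claimed. Outside Hilbert spaces, two cases are not settled. One is that of set-valued maps. The other is whether a specially chosen nonzero inertial sequence can overcome the obstruction of Theorem 3.5 on a set with empty interior.
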